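# Parameterized Reachability for One-Way Automata with Finite Registers over All Series-Parallel Graphs Is Hyper-Ackermann-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimitrova and Majumdar introduced concurrent finite-state machines that walk on a series-parallel graph and communicate through registers at its nodes. They proved reachability decidable when the numbers of machines, registers and reversals are all bounded. We forbid reversals, drop the other two bounds, and ask how much computational power comes from the series-parallel shape alone. When the finite register domain is part of the input, reachability is EXPSPACE-complete over all acyclic graphs and Ackermann-complete over all paths. We prove that over the intermediate class of all series-parallel graphs it is decidable and complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. The upper bound holds for every series-parallel grammar with a truncation property, and for one fixed such grammar the lower bound holds with Boolean registers. The problem for grammars becomes undecidable if we drop the truncation property or allow one reversal per machine.

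## 1 Introduction

Parameterized verification asks whether a system is safe for every number of participants and every layout in a given family. The layouts are often described by a graph grammar. When the resulting problem is hard, there are two possible causes: the grammar, which can count and match on its own, and the shape of the graphs.

Dimitrova and Majumdar [6] proposed a model of fork-join computation in which this distinction can be studied. Identical finite-state machines start at the source of a series-parallel graph generated by a context-free grammar. They move along edges, atomically reading and writing the register of each node they leave. Reachability is undecidable in general. It is shown decidable in [6] when the numbers of machines, registers and reversals are bounded, and an unbounded number of machines is listed there as future work.

We consider any number of machines that move only forward, with a register at every node. Our question is what happens when the grammar says nothing except that the graph is series-parallel. To our knowledge this has not been asked before. With the register domain as part of the input, the answer is as follows.

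| Class of graphs | Reachability |
|---|---|
| all paths | Ackermann-complete |
| all series-parallel graphs | hyper-Ackermann-complete |
| all acyclic graphs | EXPSPACE-complete |

Each class contains the previous one, yet the middle problem is by far the hardest. It is our main result. Its upper bound holds for all *truncatable* grammars, in which, roughly, a self-embedding recursion may be left unfinished. For one fixed truncatable grammar, hardness already holds with the Boolean registers of [6].

The complexity arises because shortcuts along a path of a series-parallel graph cannot cross. A machine that takes a shortcut therefore acts as a stack symbol, and it also prevents other machines from jumping into or out of the stretch that it spans. But any machine may stop, so the stack is unreliable.

For the upper bound, this unreliability lets us shorten witnesses in two ways, one for nesting and one for sequencing. We combine the two into a descending sequence of ordinals below $\omega^{\omega^\omega}$. For the lower bound, we simulate recursive programs whose calls may fail to return. We then write a program that computes a hyper-Ackermannian number and cannot accept with a wrong value, whichever calls fail.

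**Other Related Work.** Bozga, Iosif, Sangnier and Villani [2] verify networks generated by hyperedge-replacement grammars, and Delpy, Muscholl and Sutre [5] classify rendez-vous systems on trees. Their processes are fixed in the network, whereas here unboundedly many machines travel along one edge.

Several models combine counters with recursion. Coverability is EXPSPACE-complete for recursive Petri nets, whose calls exchange fixed markings [9]. Reachability in pushdown vector addition systems has a hyper-Ackermannian upper bound [10]. With a reliable stack and resets, even coverability is undecidable [18], and our undecidability results are simple instances of that phenomenon. Our programs differ from these models: calls exchange unboundedly many tokens, discard their local tokens, and may be abandoned.

The lower bound borrows three ideas. Generating a budget, using it and demanding it back is the scheme of [3, 19]. Keeping an ordinal in counters and its recursion on a stack comes from Leroux, Praveen and Sutre [11]. Uncomputing intermediate values goes back to Bennett [1] and, for counters, to Lipton [12]. The upper bound uses Schmitz's length function theorem [16] and a standard decomposition for Dickson's lemma, as in [8].

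## 2 Graph-grammar Transition Systems with Unboundedly Many Machines

We identify multisets with vectors of natural numbers. We write $\le$ for the componentwise order and $|u|$ for the sum of the components of $u$.

### 2.1 Series-parallel graph grammars

Graphs are directed, may have multiple edges, carry edge labels from an alphabet $\Sigma$, and have a source and a sink. All other nodes are *inner*. The composition $G\cdot H$ fuses the sink of $G$ with the source of $H$ into a *middle node*. The composition $G\parallel H$ fuses the two sources and the two sinks. *Series-parallel graphs* are built from single edges by these operations.

A *series-parallel graph grammar* (SPGG) has finitely many variables, a start variable, and rules of the forms $X\to\sigma$, $X\to Y\cdot Z$ and $X\to Y\parallel Z$. We write $\mathcal L(X)$ for the set of graphs derived from $X$. We speak of *nodes* of graphs and *vertices* of derivation trees. A vertex $x$ derives a subgraph $G_x$, and every edge incident with an inner node of $G_x$ belongs to $G_x$.

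For a node $n$ of $H$ other than the source, the *truncation* $H{\restriction}n$ merges all nodes reachable from $n$, including $n$, into one sink and deletes the edges between them.

**Definition 1.** An SPGG is *truncatable* if the following holds in every derivation tree. If a vertex $x$ and a descendant $y$ carry the same variable $X$, and the source and sink of $G_y$ are both inner nodes of $G_x$, then $G_x{\restriction}\mathrm{sink}(G_y)\in\mathcal L(X)$.

**Example 1.** Grammars without such a pair $x,y$, in particular right-linear ones, are truncatable. Next, observe that:

- $(H_1\cdot H_2){\restriction}n$ is $H_1{\restriction}n$ if $n$ belongs to $H_1$, and $H_1\cdot(H_2{\restriction}n)$ otherwise;
- $(H_1\parallel H_2){\restriction}n=(H_1{\restriction}n)\parallel H_2$ if $n$ is an inner node of $H_1$.

By induction, truncations of series-parallel graphs are series-parallel. So the grammar of all series-parallel graphs,
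$$\mathcal G_{\mathrm{all}}:\quad X\to\sigma\ \ (\sigma\in\Sigma),\qquad X\to X\cdot X,\qquad X\to X\parallel X,$$
is truncatable.

**Example 2.** A *station* is a path spelling a word of $\mathtt i^*\mathtt{npg}$. The grammar $\mathcal G_{\mathrm{st}}$ has start variable $X$, right-linear rules by which $Z$ generates the stations, and the rules
$$X\to\mathtt e,\qquad X\to X\parallel X,\qquad X\to X\cdot Y,\qquad Y\to Z\cdot X.$$
It generates the $\mathtt e$-labeled series-parallel graphs with each inner node expanded into a station. In the situation of Definition 1 the variable is $X$ or $Y$, and the sink of $G_y$ is the first node of a station. The same induction shows that truncation at such a node preserves $\mathcal L(X)$ and $\mathcal L(Y)$. So $\mathcal G_{\mathrm{st}}$ is truncatable.

We need a form of Duffin's exclusion of the Wheatstone bridge [7].

**Proposition 1.** *If distinct nodes $n_1,n_2,n_3,n_4$ occur in this order on a directed path of a series-parallel graph, then $(n_1,n_3)$ and $(n_2,n_4)$ are not both edges.*

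*Proof.* Otherwise, take a smallest $G_x$ containing both edges and the path from $n_1$ to $n_4$. It is not a series composition, since these edges form a 2-connected graph. If it is a parallel composition, the path lies in one component. Then $n_2$ and $n_3$ are inner nodes of that component, which therefore contains both edges too. This contradicts minimality. ∎

### 2.2 Machines and runs

A *machine* has a finite state set $Q$, an initial state $q^0$, a finite register domain $D$ containing $0$, and transitions
$$\delta\subseteq Q\times(\Sigma\times\{1,-1\})\times D\times Q\times D.$$
The registers are *Boolean* if $D=\{0,1\}$, as in [6].

A run on a graph starts with some number of copies of the machine at the source, all in state $q^0$. Every node has a register, initially $0$. A transition $(q,(\sigma,1),b,q',b')$ applies to a machine in state $q$ at a node whose register holds $b$. In one step, the machine writes $b'$ to that register, crosses an outgoing $\sigma$-edge, and enters state $q'$. With direction $-1$, it crosses an incoming edge backwards. A *reversal* is a change of direction. A run is *one-way* if it has no reversals, so that all its moves are forward.

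An *atom* is a multiset $S$ over $Q$. It holds in a configuration if, at some node, the multiset of machine states contains $S$. A *property* $\varphi$ is a positive Boolean combination of atoms, and $\|\varphi\|$ is the total size of its atoms.

### 2.3 One-way verification problem

The *one-way verification problem* takes a machine, an SPGG and a property $\varphi$. It asks whether some one-way run, of any number of machines on any generated graph, reaches a configuration satisfying $\varphi$.

We use the fast-growing functions of [17]:
$$F_0(n)=n+1,\qquad F_{\alpha+1}(n)=F_\alpha^{\,n+1}(n),\qquad F_\lambda(n)=F_{\lambda(n)}(n).$$
Here $\lambda$ is a limit ordinal, $(\gamma+\omega^{\beta+1})(n)=\gamma+\omega^\beta\cdot(n+1)$, and $(\gamma+\omega^\lambda)(n)=\gamma+\omega^{\lambda(n)}$. The *Ackermann* class $\mathbf F_\omega$ allows time $F_\omega(p(n))$ with $p$ primitive recursive. The *hyper-Ackermann* class $\mathbf F_{\omega^\omega}$ allows time $F_{\omega^\omega}(p(n))$ with $p$ multiply recursive. Reductions come from the same class as $p$.

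**Theorem 1.**

1. *For truncatable SPGGs, the one-way verification problem is decidable and in $\mathbf F_{\omega^\omega}$.*
2. *It is $\mathbf F_{\omega^\omega}$-hard for $\mathcal G_{\mathrm{all}}$ over a one-letter alphabet, when the register domain is part of the input.*
3. *It is $\mathbf F_{\omega^\omega}$-hard for $\mathcal G_{\mathrm{st}}$ with Boolean registers.*

**Theorem 2.**

1. *When the register domain is part of the input, the one-way problem is EXPSPACE-complete over all acyclic graphs and $\mathbf F_\omega$-complete over all paths.*
2. *With Boolean registers, the one-way problem is undecidable for a fixed SPGG. With one reversal per machine, the problem is undecidable for a fixed right-linear SPGG.*

*Remark.* Truncatability is a promise on the input, which the algorithm does not test. In an acyclic graph, we require every node to lie on a path from the source to the sink.

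## 3 Properties of One-Way Runs

We first replace runs by a local condition. A *flow* $f$ assigns a multiset of states to each edge. Let $\mathrm{in}(n)$ be the sum of $f(e)$ over the edges entering $n$. At the source, let it consist of infinitely many copies of $q^0$. Let $\mathrm{out}(n)$ be the multiset over $\Sigma\times Q$ that sums $f(e)$, tagged with the label of $e$, over the edges leaving $n$.

**Definition 2.** A *witness* consists of a generated graph, a flow, a set of atoms whose truth implies $\varphi$, and a node at which each of these atoms is *located*. For every node $n$ there must be a sequence of forward transitions such that:

- **(W1)** the first reads $0$, each later one reads what the previous one wrote, and each uses the label of some edge leaving $n$;
- **(W2)** their multiset of pairs (label, target state) contains $\mathrm{out}(n)$;
- **(W3)** their multiset $c$ of source states satisfies $c\le\mathrm{in}(n)$, and $c+S\le\mathrm{in}(n)$ for each atom $S$ located at $n$.

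**Proposition 2.** *Some one-way run on a generated graph $G$ reaches $\varphi$ if and only if $G$ carries a witness.*

*Proof.* Given a run ending in $\varphi$, let $f(e)$ record the states in which machines arrive over $e$. Locate each true atom where it holds, and take at each node the transitions executed there.

Conversely, process the nodes in topological order, starting with enough machines. At each node execute its sequence. Send machines along each edge as $f$ prescribes, and send the other machines of the sequence along any edge with the right label. At least $\mathrm{in}(n)$ machines, with the right states, arrive at each node $n$ other than the source. So (W3) makes the sequence executable and leaves the located atoms true. ∎

For the rest of this section and the next, assume that the grammar is truncatable and that a witness exists. Fix one with the fewest edges and, subject to that, the least total flow. Fix a derivation tree of its graph.

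**Proposition 3.** *Every node $n$ other than the source satisfies $|\mathrm{in}(n)|\le|D|\cdot|\mathrm{out}(n)|+\|\varphi\|$.*

*Proof.* In the sequence for $n$, mark $|\mathrm{out}(n)|$ transitions that account for (W2). Delete the unmarked suffix. Then repeatedly delete unmarked factors that begin and end with the same register value. Fewer than $|D|$ unmarked transitions remain directly before each marked one, so now $|c|\le|D|\cdot|\mathrm{out}(n)|$.

If $|\mathrm{in}(n)|>|c|+\|\varphi\|$, we can remove a unit of flow from an incoming edge and keep (W3). This only weakens (W2) at the other end of that edge, contradicting minimality. ∎

For a vertex $x$, let $u_x$ be the contribution of the edges of $G_x$ to $\mathrm{out}(\mathrm{source}(G_x))$. Let $v_x$ be their contribution to $\mathrm{in}(\mathrm{sink}(G_x))$. The *type* of $x$ consists of:

- its variable;
- the set of labels on the edges of $G_x$ that leave its source;
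- the set of atoms located at inner nodes of $G_x$.

**Proposition 4.** *Let $y$ be a proper descendant of $x$ with the same type and with $v_x\le v_y$. Then $u_y\not\le u_x$, and $G_x$ and $G_y$ have the same sink.*

*Proof.* Suppose that $u_y\le u_x$, and replace $G_x$ by $G_y$ with its flow. The new graph is generated by the grammar and has fewer edges. At the source of $G_x$, the outgoing labels are unchanged and $\mathrm{out}$ does not grow. At its sink, $\mathrm{in}$ does not shrink. No located atom is lost, because the types agree. So we have a smaller witness, a contradiction.

Thus $u_y\not\le u_x$. In particular the two sources differ. Suppose that the sinks differ too, and replace $G_x$ by $G_x{\restriction}\mathrm{sink}(G_y)$, keeping the flow on the surviving edges. By truncatability the new graph is generated, and it has fewer edges.

Every unmerged node keeps all its incoming and outgoing edges. The sink of $G_x$ keeps its outgoing edges and receives at least $v_y\ge v_x$ from the truncation. Atoms located at inner nodes of $G_x$ lie at inner nodes of $G_y$, which are not merged. Again we have a smaller witness. ∎

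## 4 Ordinal-theoretic Algorithm

The algorithm searches exhaustively for a witness. The work lies in bounding the size of the minimal one.

### 4.1 Preliminaries

The *norm* $N(\alpha)$ of an ordinal $\alpha<\varepsilon_0$ is the largest coefficient occurring hereditarily in its Cantor normal form. Let $g(n)=n^2+1$, and define $F_{g,\beta}$ like $F_\beta$ but with $F_{g,0}=g$. This is the Hardy function $g^{\omega^\beta}$. We use the following case of [16, Theorem 3.3 and equation (14)].

**Length function theorem.** *Let $\beta\in\{\omega,\omega^\omega\}$ and $n\ge1$. If $\omega^\beta>o_0>\dots>o_T$ and $N(o_t)\le g^t(n)$ for all $t$, then $g^T(n)\le F_{g,\beta}(n)$.*

A sequence $b_1,\dots,b_l$ over $\mathbb N^k$ is *bad* if $b_i\not\le b_j$ whenever $i<j$.

**Proposition 5.** *Bad sequences over $\mathbb N^k$ can be given ordinal ranks at most $\omega^k$, such that extending a sequence lowers its rank and the coefficients of the rank of $b_1,\dots,b_l$ sum to at most $1+\sum_i|b_i|$.*

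*Proof.* A *cone* is the set of vectors with prescribed values in some coordinates. Its dimension is the number of other coordinates. We maintain a list of cones covering all vectors that lie above no member of the sequence, starting with $\mathbb N^k$ alone.

To append $b$, take the first listed cone containing $b$. Replace it by all cones obtained by prescribing one more coordinate $j$, to a value below $b(j)$. These are at most $|b|$ cones of smaller dimension, and they cover the vectors of the old cone that are not above $b$. The rank is the sum, in decreasing order, of $\omega^{\dim C}$ over the listed cones $C$. ∎

### 4.2 Traversal of a minimal witness

Let $s(x)$ be $|u_x|+|v_x|$ plus the number of vertices in the subtree of $x$. If $x$ has children $y$ and $z$, then $s(x)\le s(y)+s(z)+1$.

A *head* is the root or the left child of a series vertex. The *spine* of a head $x$ descends from $x$ to a leaf. It takes the right child at a series vertex, and a child with the larger value of $s$ at a parallel vertex. List the spine upwards as $y_1,\dots,y_l=x$. Its vertices all derive graphs with the same sink, and $v_{y_j}\le v_x$.

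Encode the $K$ possible types as distinct unit vectors, and put $k=K+|\Sigma||Q|+|Q|$. Proposition 4 gives two kinds of bad sequences over $\mathbb N^k$.

- **(A)** For heads $x_1,x_2,\dots$ listed downwards on one branch, the sequence of vectors $(\mathrm{type}(x_i),0,v_{x_i})$ is bad, because these heads have different sinks.
- **(B)** For the spine of a head $x$, the sequence of vectors $(\mathrm{type}(y_j),u_{y_j},v_x-v_{y_j})$ is bad.

To *visit* a head $x$, first emit the event "enter $x$", with value $|v_x|$. Then do the following for $j=1,\dots,l$:

1. If $y_j$ is a series vertex, visit its left child.
2. Emit the event "finish $y_j$", with value $s(y_j)$.

Visit the root and number the events $0,\dots,T$. The last event has value $s(\mathrm{root})$. Put $B=3+|D|+\|\varphi\|+2k$.

**Proposition 6.** *The value of event $t$ is at most $B^{t+1}$.*

*Proof.* Event $0$ has value at most $\|\varphi\|$, by Proposition 3 at the sink. Let $H\ge1$ bound all values so far, and consider the next event.

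If it enters the left child $z$ of $y_j$, let $n$ be the middle node of $y_j$. Then $v_z=\mathrm{in}(n)$ and $u_{y_{j-1}}=\mathrm{out}(n)$. Since $y_{j-1}$ is finished, Proposition 3 gives $|v_z|\le|D|H+\|\varphi\|$.

If it finishes the leaf of the spine of $x$, its value is at most $1+2|v_x|\le2H+1$. If it finishes a series vertex, both children are finished. If it finishes a parallel vertex, the larger child is finished. In these two cases the value is again at most $2H+1$. So the value is always at most $BH$. ∎

**Proposition 7.** *The minimal witness has at most $F_{g,\omega^\omega}(B^2)$ edges.*

*Proof.* At event $t$, let $x_1,\dots,x_r$ be the heads whose visits are in progress, outermost first. Let $\rho_i$ be the rank of sequence (A) for $x_1,\dots,x_i$. Let $\sigma_i$ be the rank of the prefix of sequence (B) for $x_i$ that has been finished up to and including event $t$. Put
$$\beta_i=\omega^{k+1}\cdot\rho_i+\sigma_i,\qquad o_t=\omega^{\beta_1}+\dots+\omega^{\beta_{r-1}}+\omega^{\beta_r}\cdot2.$$
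Then $\omega^{2k+2}>\beta_1>\dots>\beta_r$, so $o_t<\omega^{\omega^\omega}$.

An enter event replaces $\omega^{\beta_r}\cdot2$ by $\omega^{\beta_r}+\omega^{\beta_{r+1}}\cdot2$. A finish event either lowers $\beta_r$, or follows the end of the innermost visit and lowers $\beta_{r-1}$. In every case $o_{t+1}<o_t$.

Each ranked sequence has at most $t+1$ members, each of size at most $1+2B^{t+1}$. The exponents in $\beta_i$ are at most $2k+1$. Proposition 5 therefore gives
$$N(o_t)\le4(t+1)B^{t+1}\le B^{2t+2}\le g^t(B^2).$$
By the length function theorem, $s(\mathrm{root})\le B^{T+1}\le g^T(B^2)\le F_{g,\omega^\omega}(B^2)$. ∎

### 4.3 Correctness of the algorithm

*Proof of Theorem 1(1).* Let $\ell=F_{g,\omega^\omega}(B^2)$, where $B$ is at most exponential in the input size. Applying Proposition 3 backwards from the sink bounds each flow value of the minimal witness by $(B\ell)^{\ell+1}$. The shortening in its proof also bounds the transition sequences that need to be tried.

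By Propositions 2 and 7, exhaustive search decides the problem in time elementary in $\ell$. Using $g$ as the base function, computing $\ell$, and an elementary overhead all stay within $\mathbf F_{\omega^\omega}$ [17, Corollary 4.3, Lemma 4.6, Theorem 5.1]. ∎

## 5 Reduction from Counter Machines

### 5.1 Overview and call nets

The reduction passes through a small programming language. We simulate this language by machines, write procedures that generate and check a large budget, and use the budget to run a counter machine.

A *marking* is a multiset of tokens on a finite set $P$ of places. A *reaction* $u\to v$ consumes the marking $u$ and produces $v$. A *recipe* $\langle u_0\to v_0;\ u_1\to v_1,\dots\rangle$ has one mandatory reaction and finitely many optional ones, and no place occurs on both a left and a right side. Applying it fires the mandatory reaction once and the optional ones any number of times. The tokens created are its *products*.

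A *call* consists of a recipe *pre*, a procedure (the callee), and a recipe *post*. Its *input places* are those on the left sides of pre. A *call net* has finitely many procedures, including a main one that is never called. Each procedure has finitely many *bodies*, and a body is a recipe or a nonempty sequence of calls.

The semantics is defined by mutual induction. Tokens may be lost at any moment.

- A *completed call* **takes** any tokens on its input places out of the current marking. On these tokens alone it applies pre, runs an activation of the callee, and applies post. It **returns** only the products of post, which are added to the tokens left behind.
- An *activation* chooses a body. A recipe is simply applied. For a sequence of calls, the activation either completes them all in order, or **abandons** one of them. To abandon a call, it completes the preceding calls, applies pre to the current marking, and ends with an activation of the callee on the result.

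A net *accepts* if the main procedure has an activation from the empty marking that does not itself abandon. It accepts *cleanly* if, in addition, no activation nested in it abandons.

### 5.2 Machines simulating a call net

**Proposition 8.** *From a call net one can construct in polynomial time a machine and an atom, such that clean acceptance implies that the atom is reachable by a one-way run, and such reachability implies acceptance. This holds for $\mathcal G_{\mathrm{all}}$ with one letter and a finite register domain, and for $\mathcal G_{\mathrm{st}}$ with Boolean registers.*

*Proof.* **Control graph.** Give each occurrence of a call its own name $\kappa$, and each place $\pi$ a copy $\pi^\uparrow$. We compile the net into a finite control graph whose edges carry the following instructions. A dash means undefined.

| Instruction | need | give | pass (a partial map) |
|---|---|---|---|
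| skip | – | – | identity on $P\cup P^\uparrow$ |
| $+\pi$, for $\pi\in P\cup P^\uparrow$ | – | $\pi$ | identity on $P\cup P^\uparrow$ |
| $-\pi$, for $\pi\in P$ | $\pi$ | – | identity on $P\cup P^\uparrow$ |
| open $\kappa$ | – | $\kappa$ | identity on the input places of $\kappa$ |
| close $\kappa$ | $\kappa$ | – | $\pi^\uparrow\mapsto\pi$ for $\pi\in P$ |

A reaction becomes a path of decrements followed by increments. A recipe becomes the path of its mandatory reaction followed by loops for its optional ones. It uses fresh states and is joined to other code by skips.

Each procedure has an entry state and an exit state, and a recipe body connects them. A body $\kappa_1\cdots\kappa_l$ has states $s_0=\text{entry},s_1,\dots,s_l=\text{exit}$. For each $\kappa_j$ we add two fragments:

- "skip, open $\kappa_j$, pre", from $s_{j-1}$ to the entry of the callee;
- "post$^\uparrow$, close $\kappa_j$, skip", from the exit of the callee to $s_j$.

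Here post$^\uparrow$ is post with its products placed on the copies $\pi^\uparrow$. The initial state $s_{\mathrm{in}}$ is the entry of the main procedure. The atom asks for one machine in its exit state.

**Finite registers.** A machine is in state $q^0$, idle, dead, in a control state (the *leader*), or in a state $\tau$ that is a place, a copy or a call name (a *token*). The register values are $0$, $\top$, the token states, and two values $t,t'$ for each control edge $t$. Written as (state, read) $\to$ (state, write), the transitions are
$$
\begin{aligned}
&(q^0,0)\to(s_{\mathrm{in}},\top), && (q^0,\top)\to(\mathrm{idle},\top),\\
&(\mathrm{idle},b)\to(\mathrm{idle},b)\ \text{ for all } b, && (\tau,0)\to(\mathrm{dead},\tau),\\
&(s,\mathrm{need}(t))\to(s',t)\ \text{ for } t \text{ from } s \text{ to } s', && (\mathrm{idle},t)\to(\mathrm{give}(t),t'),\\
&(\tau,b)\to(\mathrm{pass}_t(\tau),b)\ \text{ for } b\in\{t,t'\}.
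\end{aligned}
$$
An undefined need is read as $0$. Other transitions with an undefined entry are omitted.

**Boolean registers.** At the source, the first machine changes $0$ to $1$ and becomes the leader. Later ones read $1$ and become idle. Number the control edges. On entering a station, a machine counts the $\mathtt i$-edges and so learns a control edge $t$. It blocks if the number is invalid. The remaining three edges work as follows.

- On $\mathtt n$, a token $\mathrm{need}(t)$ may change $0$ to $1$ and die. The leader must be in the source state of $t$ and, if $\mathrm{need}(t)$ is defined, must read $1$.
- On $\mathtt p$, the leader writes $1$. A token $\tau$ must read $1$ and become $\mathrm{pass}_t(\tau)$.
- On $\mathtt g$, the leader writes $1$ and enters the target state of $t$. An idle machine may change $1$ to $0$ and become $\mathrm{give}(t)$.

All other moves preserve the register and the role of the machine. Contracting each station to a node yields a series-parallel graph, so we can treat the two machines together.

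**From clean acceptance to a run.** Lay out the executed instructions along a path, one at each inner node. For each completed call, add an edge from its open to its close. Add another from the skip before the open to the skip after the close. These edges are properly nested, so the graph is series-parallel.

The leader and enough idle machines follow the path. The token $\kappa$ takes the inner added edge, and the tokens left behind by the call take the outer one. All other tokens follow the path, and stop when they are lost or discarded. At each node, the dying token moves first, then the leader, then the others. This run reaches the atom.

**From a run to acceptance.** Cut the run when the unique leader reaches the final state. Say that it executed $t_1,\dots,t_L$ at the nodes $n_1,\dots,n_L$. Both constructions ensure three facts.

- **(F1)** Tokens are created only at these nodes. At most one is created at $n_j$, in state $\mathrm{give}(t_j)$.
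- **(F2)** If $\mathrm{need}(t_j)$ is defined, exactly one token dies at $n_j$, in that state. Call these tokens *useful*.
- **(F3)** Between its creation and death, a useful token visits only nodes $n_j$, in increasing order, and applies $\mathrm{pass}_{t_j}$ at each.

No pass map is defined on call names. So a useful token $\kappa$ crosses a single edge, from a node $n_j$ with open $\kappa$ to a node $n_k$ with close $\kappa$. Call $(j,k)$ a *bracket*. Each close lies in exactly one bracket and each open in at most one. By Proposition 1, brackets are nested or disjoint.

Follow the instructions from an entry state, jumping over brackets, until the first exit state. A bracket leads to the control state after the same call. An open without a bracket leads through pre into the callee. So this sequence has the form of an activation, with brackets as completed calls and the other opens as abandoned calls.

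After an exit state, the leader either stops or executes post$^\uparrow$ and a close before any open. That close must end the enclosing bracket. Hence the inside of every bracket reads "pre, activation, post$^\uparrow$". The whole sequence has the form of an activation of the main procedure, which does not abandon because it ends at the main exit.

It remains to check the markings. Fix a bracket $(j,k)$.

- A useful token created before $n_j$ that dies strictly inside the bracket must visit $n_j$, by Proposition 1. It is therefore on an input place of the call.
- A useful token created strictly inside that dies after $n_k$ must visit $n_k$, again by Proposition 1. It therefore arrives there on a copy $\pi^\uparrow$.

No instruction needs a copy. So a useful product of post$^\uparrow$ survives the close that follows it and, by the second point, is renamed there. Consequently the only useful tokens that leave a bracket are products of its own post.

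Now discard the tokens that are not useful. As the current marking inside a bracket, take the living useful place tokens that are created or die within it. At the top level, take all living useful place tokens. The two points show that each call takes and returns tokens as the semantics requires, and (F1) and (F2) show that all recipes are applied correctly. So the net accepts. ∎

### 5.3 Procedures generating and checking a budget

Fix $d\ge3$. Order $\mathbb N^d$ lexicographically, with coordinate $d$ the most significant, and let $e_j$ be the unit vectors. Define
$$A(\gamma)=F_\alpha^{\,\gamma_2}(\gamma_1),\qquad\text{where }\ \alpha=\omega^{d-3}\gamma_d+\dots+\omega^0\gamma_3.$$
If $\gamma_2=0$ then $A(\gamma)=\gamma_1$, and if $\alpha=0$ then $A(\gamma)=\gamma_1+\gamma_2$.

Otherwise let $i\ge3$ be least with $\gamma_i>0$, and let $h=A(\gamma-e_2)$. Then $A(\gamma)=F_\alpha(h)$. Unfolding fundamental sequences down to a successor ordinal gives
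$$A(\gamma)=A(\gamma^*),\qquad\gamma^*=(h,\ h+1,\ \underbrace{h,\dots,h}_{i-3},\ \gamma_i-1,\ \gamma_{i+1},\dots,\gamma_d).\tag{1}$$
Both $\gamma-e_2$ and $\gamma^*$ are lexicographically below $\gamma$.

We define procedures Gen and Chk on places $p_j,a_j,b_j,r_j$ (for $1\le j\le d$) and $x,y,z,z'$. Both receive $\gamma$ on the places $p_j$ and hand it back on the places $r_j$. In between, Gen produces $A(\gamma)$ tokens $y$, and Chk consumes $A(\gamma)$ tokens $x$.

Every place and procedure has a barred twin. The barred procedures are obtained by exchanging barred and unbarred symbols. Each statement below has a symmetric barred version, proved in the same induction.

Each procedure has two recipe bodies, with mandatory reaction $0\to0$ and the following optional reactions.

| | First body | Second body |
|---|---|---|
| Gen | $p_1\to r_1+y$; $\ p_j\to r_j\ (j\ge3)$ | $p_j\to r_j+y\ (j=1,2)$ |
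| Chk | $p_1+x\to r_1$; $\ p_j\to r_j\ (j\ge3)$ | $p_j+x\to r_j\ (j=1,2)$ |

In addition, each $R\in\{\mathrm{Gen},\mathrm{Chk}\}$ has a body $\kappa_1\kappa_2\kappa_3$ for every $i\in\{3,\dots,d\}$. An unrestricted index $j$ ranges over $1,\dots,d$.

- $\kappa_1$ calls $\overline{\mathrm{Gen}}$ to compute $h$:
$$\begin{aligned}\text{pre}&=\langle p_2\to0;\ \ p_j\to\bar p_j\rangle,\\ \text{post}&=\langle0\to a_2;\ \ \bar r_j\to a_j,\ \ \bar y\to z\rangle.\end{aligned}$$
- $\kappa_2$ calls $\overline R$ on $\gamma^*$:
$$\begin{aligned}\text{pre}&=\langle a_i\to\bar p_2;\ \ a_j\to\bar p_j\ (j\ge i),\ \ z\to\bar p_1+\dots+\bar p_{i-1},\ \ x\to\bar x\rangle,\\ \text{post}&=\langle\bar r_2\to b_i;\ \ \bar r_j\to b_j\ (j\ge i),\ \ \bar r_1+\dots+\bar r_{i-1}\to z',\ \ \bar y\to y\rangle.\end{aligned}$$
- $\kappa_3$ calls $\overline{\mathrm{Chk}}$ to demand $h$ back:
$$\begin{aligned}\text{pre}&=\langle a_2\to0;\ \ a_j\to\bar p_j\ (j\le2),\ \ b_j\to\bar p_j\ (j\ge3),\ \ z'\to\bar x\rangle,\\ \text{post}&=\langle0\to r_2;\ \ \bar r_j\to r_j\rangle.\end{aligned}$$

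A token on $p_j,a_j,b_j,r_j$ or on one of their twins has *weight* $e_j$. Other tokens have weight $0$. The weight of a marking is the sum of the weights of its tokens. The next proposition holds for arbitrary markings, including those left by abandoned calls.

**Proposition 9.** *In these procedures, a completed call returns lexicographically at most the weight it takes. An activation never increases the weight lexicographically, and it strictly decreases the weight if it abandons.*

*Proof.* We use induction on the semantics. The lexicographic order extends $\le$ and is compatible with addition.

Recipe bodies preserve weight. The pre of $\kappa_1$ or $\kappa_3$ removes weight $e_2$. The pre of $\kappa_2$ lowers coordinate $i$ by one and preserves the higher coordinates. So every pre strictly decreases the weight, and the claims on activations follow from the induction hypothesis.

In a completed $\kappa_1$ or $\kappa_3$, pre removes $e_2$, the callee does not increase the weight, and post adds at most $e_2$. For $\kappa_2$, project onto the coordinates $j\ge i$. This preserves $\le_{\mathrm{lex}}$, and the same calculation applies with $e_i$ in place of $e_2$. The projection loses nothing, because the tokens taken and returned by $\kappa_2$ have no weight below coordinate $i$. ∎

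**Proposition 10.** *Let an activation of Gen or Chk lead from $w$ to $w'$. Suppose that:*

- *the weight of $w$ is componentwise at most $\gamma$;*
- *the unbarred tokens of $w$ all lie on $p_1,\dots,p_d,x$;*
- *$w'(r_j)\ge\gamma_j$ for all $j$.*

*Then $w'(y)\le A(\gamma)$ in the case of Gen, and $w(x)\ge A(\gamma)$ in the case of Chk.*

*Conversely, without any abandonment, Gen can turn $\sum_j\gamma_jp_j$ into $\sum_j\gamma_jr_j+A(\gamma)y$, and Chk can turn $\sum_j\gamma_jp_j+A(\gamma)x$ into $\sum_j\gamma_jr_j$.*

*Proof.* We use lexicographic induction on $\gamma$. For the converse, choose the body matching the applicable equation for $A(\gamma)$, pass on all available tokens, and fire all optional reactions exhaustively.

For the first claim, Proposition 9 shows that the activation does not abandon, and that the weight is exactly $\gamma$ at its start, at its end and between its calls.

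The first recipe body produces no $r_2$, so it requires $\gamma_2=0$. The second produces no $r_j$ with $j\ge3$, so it requires $\alpha=0$. In either body, the reaction for $p_j$ fires exactly $\gamma_j$ times, which gives the claim.

Now consider a body $\kappa_1\kappa_2\kappa_3$. In the marking of this activation, tokens $a_j,z$ come only from $\kappa_1$, tokens $b_j,z',y$ only from $\kappa_2$, and tokens $r_j$ only from $\kappa_3$. We first trace the weight backwards.

The call $\kappa_3$ returns weight $\gamma$, so it takes all the weight. Just before it, there are thus $\gamma_j$ tokens $a_j$ for $j\le2$, and $\gamma_j$ tokens $b_j$ for $j\ge3$. As $\kappa_2$ returns $b_j$ only for $j\ge i$, we get $\gamma_j=0$ for $3\le j<i$.

The call $\kappa_2$ returns $\gamma_j$ tokens $b_j$ for each $j\ge i$. It can take at most $\gamma_j$ tokens $a_j$ for these $j$, and no other weight. By Proposition 9 it takes exactly these tokens. Hence $\kappa_1$ returned at least $\gamma_j$ tokens $a_j$ for every $j$. The mandatory reactions force $\gamma_2>0$ and $\gamma_i>0$, so (1) applies with this $i$.

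Each callee starts with barred tokens only on the places $\bar p_j$ and $\bar x$. We can therefore apply the induction hypothesis three times.

1. The callee of $\kappa_1$ starts with weight at most $\gamma-e_2$ and ends with at least $\gamma-e_2$ on the places $\bar r_j$. So $\kappa_1$ returns at most $h$ tokens $z$.
2. The same two bounds hold for the callee of $\kappa_3$. It therefore starts with at least $h$ tokens $\bar x$, so $\kappa_2$ returns at least $h$ tokens $z'$.
3. By item 1, the callee of $\kappa_2$ starts with weight at most $\gamma^*$. By item 2, the mandatory reaction of post and the returned tokens $b_j$, it ends with at least $\gamma^*$ on the places $\bar r_j$. So it ends with at most $A(\gamma^*)$ tokens $\bar y$ in the case of Gen, and starts with at least $A(\gamma^*)$ tokens $\bar x$ in the case of Chk.

No call returns a token $x$, so (1) completes the proof. ∎

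### 5.4 Procedures simulating a counter machine

Let $\mathcal C$ be a two-counter machine. We use places $\mathit{fuel},c_1,c_2,\mathit{done}$, all of weight $0$, and a procedure $S_\ell$ for each state $\ell$ of $\mathcal C$. These also have barred twins.

For the accepting state, the only body is
$$\langle0\to0;\ \ \mathit{fuel}\to\mathit{done},\ \ c_1\to\mathit{done},\ \ c_2\to\mathit{done}\rangle.$$
For any other state $\ell$, each transition to a state $\ell'$ gives a body with a single call of $\overline{S_{\ell'}}$. Its post is $\langle0\to\mathit{done};\ \overline{\mathit{done}}\to\mathit{done}\rangle$. Its pre has the optional reactions $\mathit{fuel}\to\overline{\mathit{fuel}}$, $c_1\to\bar c_1$ and $c_2\to\bar c_2$. The mandatory reaction is:

- $2\,\mathit{fuel}\to\bar c_j$ for an increment of counter $j$;
- $\mathit{fuel}+c_j\to\overline{\mathit{fuel}}$ for a decrement;
- $\mathit{fuel}\to0$ for a zero test, in which case the optional reaction for $c_j$ is omitted.

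**Proposition 11.** *If an activation of $S_\ell$ starts from $w$ with $w(\mathit{done})=0$ and ends with at least $|w|$ tokens on $\mathit{done}$, then $w$ has no barred tokens and $\mathcal C$ accepts from $(\ell,w(c_1),w(c_2))$.*

*Proof.* Each pre lowers the number of tokens by one, and each post raises it by one. As in Proposition 9, calls return at most as many tokens as they take, activations do not increase their number, and abandoning activations decrease it. So the given activation does not abandon. We use induction on it. The claim is clear for the accepting state.

Otherwise the call returns at least $|w|$ tokens, so it takes all of $w$. Thus $w$ lies on input places: it has no barred token, and $w(c_j)=0$ if the transition tests counter $j$.

The callee starts with at most $|w|-1$ tokens and ends with at least that many on $\overline{\mathit{done}}$. So no token was lost before it started, and by induction it started with no unbarred token. Hence pre converted all of $w$, and the callee's counters are those of the successor configuration of $\mathcal C$. By induction, $\mathcal C$ accepts from there. ∎

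### 5.5 Correctness of the reduction

*Proof of Theorem 1(2) and 1(3).* Take an instance of a problem in $\mathbf F_{\omega^\omega}$. Two-counter machines simulate Turing machines with elementary overhead [14], which is absorbed by enlarging the argument of $F_{\omega^\omega}$ [17, Lemma 4.6]. So a multiply recursive reduction yields a machine $\mathcal C$ and a number $n$ with two properties. On a positive instance, $\mathcal C$ accepts from zero counters within $F_{\omega^\omega}(n)/2$ steps. On a negative instance, it does not accept.

Let $d=n+4$ and $\gamma=(n,1,0,\dots,0,1)$, so that $A(\gamma)=F_{\omega^{n+1}}(n)=F_{\omega^\omega}(n)$. Let $\ell_0$ be the initial state of $\mathcal C$. The main procedure makes three calls.

| pre | callee | post |
|---|---|---|
| $\langle0\to\sum_j\gamma_j\bar p_j\rangle$ | $\overline{\mathrm{Gen}}$ | $\langle\sum_j\gamma_j\bar r_j\to0;\ \bar y\to\mathit{fuel}\rangle$ |
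| $\langle0\to0;\ \mathit{fuel}\to\overline{\mathit{fuel}}\rangle$ | $\overline{S_{\ell_0}}$ | $\langle0\to0;\ \overline{\mathit{done}}\to\mathit{done}\rangle$ |
| $\langle0\to\sum_j\gamma_j\bar p_j;\ \mathit{done}\to\bar x\rangle$ | $\overline{\mathrm{Chk}}$ | $\langle\sum_j\gamma_j\bar r_j\to0\rangle$ |

On a positive instance, the first call can produce $A(\gamma)$ tokens of fuel. This suffices for the simulation, which uses at most two per step and returns $A(\gamma)$ tokens $\mathit{done}$. The third call then succeeds, so the net accepts cleanly.

Conversely, suppose that the net accepts. By Proposition 10, the first call returns at most $A(\gamma)$ tokens and the third takes at least $A(\gamma)$. Proposition 11 then applies to the second callee, so $\mathcal C$ accepts. Proposition 8 now gives both hardness results. ∎

## 6 Other Graph Classes and Reversals

*Proof of Theorem 2(1).* For acyclic graphs, adding edges preserves runs. We may thus assume that the nodes are linearly ordered, with edges of every label from each node to every later one. Guess a set of atoms implying $\varphi$ and its partition by location. Replace each part by the componentwise maximum of its atoms.

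A vector addition system with states, of polynomial size, now processes one node at a time. It has two counters, *ready* and *sent*, for each machine state. At a node, it simulates a sequence of transitions from register value $0$, each consuming a ready machine and producing a sent one. It may also consume the multiset of a part from the ready counters and record this in an extra counter. Between nodes it makes sent machines ready. At the first node only, $q^0$ is available for free. Covering all extra counters is equivalent to realizing the guess, and coverability is in EXPSPACE [15].

For hardness, apply the finite-register machine of Proposition 8 to a control graph with only increments and decrements. Facts (F1)–(F3) use only acyclicity, so the machine simulates that vector addition system. Control-state reachability for such systems is EXPSPACE-hard [12].

On a path, a token cannot avoid a node. An instruction whose pass map omits one place therefore resets that place, and $\mathbf F_\omega$-hardness follows from reset nets [19].

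For the upper bound on paths, use a right-linear grammar. The spine of the root then has one vertex per edge, and $|u_{y_j}|\le B^j$ by Proposition 3. The ranks of the prefixes of sequence (B) descend below $\omega^\omega$ and obey the norm bound in the proof of Proposition 7. So the minimal witness has at most $F_{g,\omega}(B^2)$ edges, and the search of Section 4.3 is in $\mathbf F_\omega$. ∎

*Proof of Theorem 2(2).* We use the familiar fact that a lossy simulation is exact when no token is lost [4, 13]. Take a two-counter machine $\mathcal C$ that accepts only with zero counters. Consider paths spelling $\triangleright w\triangleleft$, where $w$ is a word over the instructions $+_j,-_j,0_j$ for $j=1,2$.

On $\triangleright$, the first machine becomes the leader and the others become idle. The leader follows the control of $\mathcal C$ along $w$ and can cross $\triangleleft$ only in the accepting state. The other rules are:

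- On $+_j$, an idle machine may change $0$ to $1$ and become a $j$-token.
- On $-_j$, a $j$-token may change $0$ to $1$ and become a *receipt*. The leader must read $1$.
- No $j$-token can cross $0_j$.

All other moves of idle machines, tokens and receipts change nothing.

If the leader crosses $\triangleleft$, each $-_j$ is matched with its own earlier $+_j$, with no $0_j$ in between. If $w$ has no more increments than decrements, every increment is matched. All zero tests are then correct, and $w$ is an accepting run of $\mathcal C$. Conversely, an accepting run has equally many increments and decrements and can be simulated. The words $\triangleright w\triangleleft$ with equally many of both form a fixed context-free language. Its Chomsky normal form is the required SPGG.

With one reversal, the machines can do the counting themselves. Use the regular language in which $w$ is arbitrary and each instruction is followed by a neutral letter $\#$. After $\triangleleft$, the leader and the receipts turn around. When crossing an increment backwards, a receipt may change $0$ to $1$ and die, and the leader must read $1$. No forward move alters this register, since it precedes a $\#$. The leader accepts on crossing $\triangleright$ backwards. Each decrement yields at most one receipt, so acceptance requires that $w$ have no more increments than decrements. An accepting run of $\mathcal C$ again gives an accepting run of the machines. ∎

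## 7 Conclusion

For one-way machines with finite registers, the series-parallel shape is by itself a source of hyper-Ackermannian complexity. It supplies a stack that is too unreliable for undecidability, but on which a suitable program can still certify a budget of size $F_{\omega^\omega}(n)$. A grammar that forces its recursion to finish can remove the unreliability and make the problem undecidable.

Two cases remain open for the class of all series-parallel graphs. With Boolean registers our upper bound applies, but our lower bound needs either larger registers or the stations of $\mathcal G_{\mathrm{st}}$. With a positive reversal bound we do not know whether the problem is decidable, because our undecidability proof uses graphs without shortcuts.
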